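# THE ERROR PROBABILITY OF THE BETHE HESSIAN ESTIMATOR OF THE NUMBER OF COMMUNITIES IN SPARSE NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The number of communities $K$ in a network with $N$ vertices is often estimated by counting the negative eigenvalues of the Bethe Hessian $H_\zeta$. This estimator is known to be consistent for sparse stochastic block models down to the Kesten–Stigum threshold. We determine how often it fails. We prove a finite sample bound that holds simultaneously for all $\zeta$ between the Kesten–Stigum value and the smallest signal eigenvalue. It allows unequal expected degrees, and lets the degrees and $K$ grow as a small power of $N$. When $\zeta\to\infty$ and the degrees are $N^{o(1)}$, the error probability is $N^{-(1+o(1))\zeta^2/2}$. At bounded degree, for $\zeta$ outside a countable set, it is $(c(\zeta)+o(1))N^{-\gamma(\zeta)}$, where the integer $\gamma(\zeta)$ and the constant $c(\zeta)$ are determined by a finite list of small graphs.

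## 1 INTRODUCTION

Community detection is a central task in the analysis of network data, and most algorithms for it take the number of communities as an input. Saade et al. (2014) proposed to read this number off the Bethe Hessian, a sparse symmetric matrix with one scalar parameter $\zeta$. *This paper is about the probability that their estimate is wrong.*

Le & Levina (2022) proved consistency under the stochastic block model (SBM) when degrees grow faster than $\log N$. The paper *Estimation of Number of Communities in Assortative Sparse Networks*, cited below as [S], treats sub-logarithmic degrees; see also Hwang et al. (2023). Its Theorem 3.1 gives an interval of $\zeta$ on which the estimator fails with probability at most
$$\exp[-(\zeta/\sqrt d)^{3/2-\delta}],\tag{1.1}$$
where $d/N$ is the largest edge probability and $0<\delta<3/2$. This bound tends to zero only if $\zeta\gg\sqrt d$.

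Later work reached the Kesten–Stigum threshold by building on the non-backtracking analysis of Bordenave et al. (2018). Following Mohanty et al. (2024), Stephan & Zhu (2025) showed that the negative eigenvalues count the informative directions when all vertices have the same expected degree, at least 2. Dong & McKenzie (2026a) extended this to every common degree above 1, and Dong & McKenzie (2026b) analyzed the eigenvectors. *These counts hold with probability $1-o(1)$. To our knowledge, the order of the error probability has not been determined in any sparse regime.*

There is a precedent for random regular graphs and covers. Friedman (2008) discovered that small dense subgraphs, called tangles, create outlying adjacency eigenvalues with polynomially small probability. Sharp exponents in those models are due to Friedman (2008), Friedman & Kohler (2019) and Chen et al. (2024). We borrow the notion of a tangle. Their proofs use $1/N$ expansions of expected traces in models with bounded degrees, and ours proceeds differently.

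**Our contribution.**

- We replace (1.1) by a finite sample bound that is effective down to the Kesten–Stigum threshold, without assuming equal degrees (Theorem 3.1).
- For growing $\zeta$, the regime of [S], we prove that the error probability is $\exp[-(\frac12+o(1))\zeta^2\log N]$ (Corollary 3.2).
- At bounded degree, the regime of Stephan–Zhu and Dong–McKenzie, we find the error probability including its leading constant (Theorem 3.3).

Definitions are in §2 and the results in §3. A data-driven choice of $\zeta$ is treated in §4, and §5 concludes. The Supplement contains the full proofs.

## 2 PRELIMINARIES

### 2.1 NOTATION

Graphs are finite, and simple unless loops are mentioned. The *excess* of a graph is $\operatorname{ex}(T)=|E(T)|-|V(T)|$. A graph is *leafless* if all its degrees are at least 2, and the *core* of a graph is its largest leafless subgraph.

The non-backtracking matrix $\mathcal B$ of $T$ is indexed by oriented edges, with $\mathcal B_{xy,y'z}=\mathbf 1\{y=y',\,z\ne x\}$. Its spectral radius $\rho(T)$ is the growth rate of the number of non-backtracking walks. Thus $\rho$ is monotone under inclusion, is unchanged by deleting leaves, and is at most 1 for connected graphs of excess at most 0.

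We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

### 2.2 THE STOCHASTIC BLOCK MODEL

The vertex set $[N]$ is split into fixed communities of sizes $N_1,\dots,N_K$, the smallest being $N_{\min}$. Let $Z$ be the $N\times K$ membership matrix, $B$ a symmetric $K\times K$ matrix of probabilities, and $P=ZBZ^T$. The graph $G$ contains each edge $xy$, $x\neq y$, independently with probability $P_{xy}$.

Put $d=N\max_{a,b}B_{ab}$. Let $\bar d$ be the mean observed degree and $\tilde d=\mathbb E\bar d$. The *signal eigenvalues* $\mu_1\ge\dots\ge\mu_K$ are those of the matrix $(\sqrt{N_aN_b}\,B_{ab})$, or equivalently of $P$ on the range of $Z$. Note that $\mu_1=\|P\|\le d$. In an assortative model, $\mu_K>0$.

### 2.3 THE BETHE HESSIAN MATRIX

For a graph with adjacency matrix $A$ and degree matrix $D$, and for $\zeta>1$, let
$$H_\zeta=(\zeta^2-1)I+D-\zeta A.$$
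The estimator $\hat K_\zeta$ is the number of negative eigenvalues of $H_\zeta(G)$. The Ihara–Bass formula (Bass, 1992) states that $\det(\zeta I-\mathcal B)=(\zeta^2-1)^{\operatorname{ex}}\det H_\zeta$.

Define
$$\gamma(\zeta)=\min\{\operatorname{ex}(T):T\text{ connected},\ \rho(T)>\zeta\}.$$
Lemma S1 shows that
$$\tfrac12(\zeta-1)(\zeta+2)<\gamma(\zeta)\le\tfrac12\lfloor\zeta\rfloor(\lfloor\zeta\rfloor+3).\tag{2.1}$$
Let $\mathcal T_\zeta$ be the set of connected leafless graphs, up to isomorphism, with excess $\gamma(\zeta)$ and $\rho>\zeta$. Call $\zeta$ *generic* if no connected graph of excess at most $\gamma(\zeta)$ has $\rho=\zeta$. Non-generic values are algebraic integers, so there are countably many.

**Problem Definition.** For $\zeta$ above the Kesten–Stigum value $\sqrt{\mu_1}$, what is the probability that $\hat K_\zeta$ miscounts, and what causes the error?

## 3 THEORETICAL RESULTS

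We first state the finite sample result and sketch its proof. The sharp asymptotics follow.

**Theorem 3.1 (Main Result).** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le\frac12$, and let $J=[\zeta_0,\zeta_1]$ satisfy*
$$0<(1+\varepsilon)\sqrt{\mu_1}\le\zeta_0\le\zeta_1\le\frac{\mu_K}{1+\varepsilon}.$$
*Put $\Lambda=d\,\varepsilon^{-1}\log N$ and suppose $N\ge\Lambda^C$. Then*

*(a)* $\ \mathbb P(\hat K_\zeta>K\text{ for some }\zeta\ge\zeta_0)\le(\Lambda^C/N)^{\gamma(\zeta_0/(1+\varepsilon))}$;

*(b)* $\ \mathbb P(\hat K_\zeta<K\text{ for some }\zeta\in J)\le\exp(-N/\Lambda^C)$;

*(c)* $\ \mathbb P(\hat K_\zeta>K\text{ for all }\zeta\in J)\ge\frac12N^{-(\zeta_1+4)^2/2}$.

*Sketch of the Proof.* Up to scaling and a perturbation of rank $K$, the matrix $H_\zeta$ dominates a weighted Bethe Hessian $\mathcal M$ built from $A-\mathbb EA$. Formally, $\mathcal M^{-1}$ is a sum over non-backtracking walks. We keep only the walks, up to a length cutoff, whose trace has excess at most $r$. This gives a matrix $R$ with $\mathcal MR=I+\mathcal E$.

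The remainder comes essentially from walks of excess $r+1$. We show that $\mathbb E\|\mathcal E\|_F^2$ is at most about $N^{-r-1}$, as long as $r<\gamma$. Markov's inequality and continuity in $\zeta$ then make $\mathcal M$ positive definite, which gives (a).

Applying $R$ to the signal eigenvectors produces $K$ negative directions, and a martingale inequality gives (b). Applying $R$ to vectors supported on a planted clique produces one more, which gives (c). ∎

*Remark (Theorem 3.1).* The interval can be chosen nonempty as soon as $\mu_K\ge(1+\varepsilon)^2\sqrt{\mu_1}$. This is the Kesten–Stigum condition, with a margin that may be a small negative power of $N$.

The interval of [S] has endpoints $\zeta_\pm$ with $\zeta_++\zeta_-<\lambda_{\min}(B)N_{\min}\le\mu_K$ and $\zeta_+\zeta_-=d_{\max}-1$, where $d_{\max}$ is the largest expected degree. If $d_{\max}\ge2$, it follows that $(1+d^{-2})\zeta_+\le\mu_K$. So for $d$ up to a small power of $N$, the choice $\varepsilon=d^{-2}$ covers the whole part of that interval on which (1.1) is small.

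**Corollary 3.2.** *Suppose $d/\varepsilon=N^{o(1)}$, $(1+\varepsilon)\sqrt{\mu_1}\le\zeta\le\mu_K/(1+\varepsilon)$ with $0<\varepsilon\le\frac12$, and $\zeta\to\infty$. Then*
$$\mathbb P(\hat K_\zeta\ne K)=\exp\left[-\left(\tfrac12+o(1)\right)\zeta^2\log N\right].$$

*Proof.* Replace $\varepsilon$ by $\min(\varepsilon,1/\log N)$, and apply Theorem 3.1 and (2.1). The bound in (b) is negligible because $\zeta\le d$. ∎

At bounded degree we also obtain the leading constant. Here the model need not be assortative, and some signal eigenvalues may lie below $\zeta$.

**Theorem 3.3.** *Let $B=B^0/N$ with $K$ and $B^0$ fixed, and let $N_a/N\to\pi_a>0$. Write $\mu_i^\infty=\lim\mu_i$ and assume $\mu_1^\infty>1$. Let $\zeta_*$ be generic and different from every $\mu_i^\infty$, and put $k=\#\{i:\mu_i^\infty>\zeta_*\}$. Let $J=[\zeta_0,\zeta_1]$ depend on $N$, with $\zeta_0,\zeta_1\to\zeta_*$ and $\zeta_0\ge(1+\varepsilon)\sqrt{\mu_1}$ for some $\varepsilon=N^{-o(1)}$. Then both*
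$$\mathbb P(\hat K_\zeta\ne k\text{ for some }\zeta\in J)\quad\text{and}\quad\mathbb P(\hat K_\zeta>k\text{ for all }\zeta\in J)$$
*equal $(c(\zeta_*)+o(1))N^{-\gamma(\zeta_*)}$, where $c(\zeta_*)$ is the finite sum*
$$c(\zeta_*)=\sum_{T\in\mathcal T_{\zeta_*}}\frac1{|\operatorname{Aut}T|}\sum_{z:V(T)\to[K]}\ \prod_{x\in V(T)}\pi_{z_x}\prod_{xy\in E(T)}B^0_{z_xz_y}.$$
*Up to probability $o(N^{-\gamma(\zeta_*)})$, both events coincide with the event that $G$ contains a member of $\mathcal T_{\zeta_*}$.*

*Remark (Theorem 3.3).* The constant is positive whenever $B^0$ has a positive diagonal entry. We have $k=K$ exactly when $\zeta_*<\mu_K^\infty$, so the endpoint $\mu_K$ in Theorem 3.1 cannot be raised.

For an example, take two equal communities with edge probability $6/N$ inside and $1/N$ across, so that $\mu_1=3.5$ and $\mu_2=2.5$. By Lemma S1(b,d), every $\zeta$ slightly below 2 is generic and $\mathcal T_\zeta$ consists of the 4-clique alone. The error probability is then asymptotic to
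$$\frac{6^6+4\cdot6^3+3\cdot6^2}{192}\,N^{-2}\approx248\,N^{-2}.$$

## 4 EMPIRICAL METHODS

In practice $\zeta$ is computed from the network. Our results are uniform over $J$, so they apply to such choices. The following slightly inflated form of the rule of Saade et al. (2014) is of the kind used by Stephan & Zhu (2025).

**Procedure 4.1.** Given $A$, compute $\hat\zeta=(1+1/\log N)\sqrt{\bar d}$ and return $\hat K=\hat K_{\hat\zeta}$.

**Corollary 4.1.** *Suppose that all rows of $P$ have the same sum.*

*(a) If $\tilde d\to\infty$, $d=N^{o(1)}$ and $\mu_K\ge(1+4/\log N)\sqrt{\mu_1}$, then $\mathbb P(\hat K\ne K)=N^{-(1+o(1))\tilde d/2}$.*

*(b) In the model of Theorem 3.3, if $\zeta_*=\sqrt{\mu_1^\infty}$ is generic and differs from every $\mu_i^\infty$, then $\mathbb P(\hat K\ne k)=(c(\zeta_*)+o(1))N^{-\gamma(\zeta_*)}$.*

*Proof.* The common row sum is $\mu_1$, so $|\tilde d-\mu_1|\le d/N$. By Chernoff's inequality for the number of edges, $\hat\zeta$ lies in $J=\sqrt{\mu_1}\,[1+\frac1{2\log N},1+\frac2{\log N}]$ except with probability $\exp(-N^{1-o(1)})$. Apply Theorem 3.1 with (2.1), or Theorem 3.3, taking $\varepsilon=1/(2\log N)$. ∎

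## 5 DISCUSSION

Above $\sqrt{\mu_1}$, the errors of the Bethe Hessian estimator are almost all overestimates, and they occur at the rate at which small dense subgraphs appear. For large degrees, moving $\zeta$ from $\sqrt{\mu_1}$ to just below $\mu_K$ multiplies the error exponent by about $\mu_K^2/\mu_1$.

We have not optimized $C$, and we make no numerical claim for moderate $N$. Our results do not cover dense networks or $1<\zeta\le\sqrt{\mu_1}$. Nor do they cover negative $\zeta$, for which Stephan–Zhu and Dong–McKenzie also prove consistency. Finding the error probability in those cases, and at non-generic $\zeta$, is left for future work.

## SUPPLEMENT: PROOFS

### S.1 FACTS ABOUT FINITE GRAPHS

**Lemma S1.**

*(a) If $T'\subseteq T$ are connected (loops allowed), then $\operatorname{ex}(T')\le\operatorname{ex}(T)$. The inequality is strict if $T$ is leafless and $T'\ne T$.*

*(b) If $T$ is connected and leafless with $\rho=\rho(T)>1$, then $(\rho-1)(\rho+2)\le2\operatorname{ex}(T)$, with equality only for cliques. Moreover, (2.1) holds.*

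*(c) If $T$ is connected and leafless and $1<\zeta<\rho(T)$, then $H_\zeta(T)$ has a negative eigenvalue.*

*(d) If $\zeta>1$ is generic, then $\mathcal T_\zeta$ is finite. Moreover, there is $\delta>0$ such that every connected graph of excess at most $\gamma(\zeta)$ that contains no member of $\mathcal T_\zeta$ has $\rho\le\zeta-\delta$.*

The adjacency estimate used in (b) is a case of the bound of Hong et al. (2001). The compactness argument in (d) follows Friedman (2008).

*Proof.* (a) Grow $T$ from $T'$ one edge at a time, keeping it connected. The excess is unchanged if the edge brings a new vertex, and rises by one otherwise. If $T$ is leafless, the last edge cannot bring a new vertex.

(b) By Perron–Frobenius and Ihara–Bass, $H_\rho(T)$ has a unit null vector $v$. Since $D\succeq A$,
$$\rho^2-1=\rho\, v^TAv-v^TDv\le(\rho-1)v^TAv.$$
So the top eigenvalue $\lambda$ of $A$ is at least $\rho+1$. Row $x$ of $A^2-A$ has sum
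$$\sum_{y\sim x}(\deg y-2)+(\deg x-2)+2\le2\operatorname{ex}(T)+2.$$
Pairing with the Perron vector of $A$ gives $\lambda^2-\lambda\le2\operatorname{ex}(T)+2$, and the inequality follows. Equality forces $v$ to be constant. Then $T$ is $(\rho+1)$-regular, and its excess shows that it has $\rho+2$ vertices.

Passing to cores gives the lower bound in (2.1). The clique on $\lfloor\zeta\rfloor+3$ vertices gives the upper bound.

(c) Suppose $H_\zeta\succeq0$. By Perron–Frobenius, its lowest eigenvector $v$ is positive, and $H_\zeta v\ge0$ entrywise. Put $u=1/\zeta$ and $s_{xy}=(uv_y-u^2v_x)/(1-u^2)$ on oriented edges. Then $s_{xy}+us_{yx}=uv_y$, and $H_\zeta v\ge0$ reads $v_y\ge\sum_{z\sim y}s_{yz}$. Hence $s\ge u\mathcal Bs$.

If $s_{xy}\le0$, then $v_y<v_x$, and $s_{yz}\le0$ for some neighbor $z\ne x$ of $y$. Iterating gives an infinite walk along which $v$ strictly decreases, which is impossible. So $s>0$, and $s\ge u\mathcal Bs$ yields $\rho(T)\le\zeta$, a contradiction.

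(d) Let $T_n$ be pairwise non-isomorphic connected leafless graphs with excess in $[1,\gamma(\zeta)]$. Each is a subdivision of one of finitely many multigraphs of minimum degree at least 3. Pass to a subsequence along which the multigraph is fixed and each subdivision length $\ell_f$ is constant or tends to infinity. At least one tends to infinity.

Delete the diverging paths. By (a), each remaining component has excess below $\gamma(\zeta)$. By genericity, all of them have $\rho<\zeta'$ for some $\zeta'\in(1,\zeta)$.

Now weight a step along edge $f$ of the multigraph by $\zeta'^{-\ell_f}$. The weighted non-backtracking matrix has spectral radius below 1 if and only if $\rho(T_n)<\zeta'$, because both statements say that $\sum_w\zeta'^{-|w|}$ converges over non-backtracking walks $w$. These matrices converge to the one with weight zero on the diverging paths, whose spectral radius is below 1. So $\rho(T_n)<\zeta'$ eventually along the subsequence.

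It follows that for some $\delta\in(0,\zeta-1)$, only finitely many connected leafless graphs of excess at most $\gamma(\zeta)$ have $\rho>\zeta-\delta$. Decrease $\delta$ until none has $\rho\in(\zeta-\delta,\zeta]$, and pass to cores. ∎

### S.2 A COMMON SETTING

Given an integer $r\ge0$ and a finite list $\mathcal T$, call a connected graph *admissible* if it has excess at most $r$ and contains no member of $\mathcal T$. Connected subgraphs of admissible graphs are admissible. We use two settings.

- **(I)** For Theorem 3.1, take $r=\gamma(\zeta_0/(1+\varepsilon))-1$, $\mathcal T=\emptyset$, $b=3$ and $k=K$. The hypotheses give $1<\mu_K\le N_aB_{aa}$ for each $a$. Hence $B_{aa}\ge1/N$ and $N/N_{\min}\le d$.
- **(II)** For Theorem 3.3, take $r=\gamma(\zeta_*)$ and $\mathcal T=\mathcal T_{\zeta_*}$. Let $b$ exceed the number of edges of every member of $\mathcal T$. Decrease $\varepsilon$ so that $\varepsilon\le1/\log N$, put $\Lambda=\varepsilon^{-1}\log N=N^{o(1)}$, and take $N$ large.

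In both settings $\mu_1>1$, $r\le2\Lambda^2$, and $\mu_i\ge(1+\varepsilon)\zeta_1$ for $i\le k$. Also
$$\Lambda\ge\max\{d,\ K,\ N/N_{\min},\ \log N,\ 1/\varepsilon,\ \zeta_1\}.$$
Every admissible graph has $\rho\le\zeta_0/(1+\varepsilon)$; in (II) this is Lemma S1(d). Let $\Omega$ be the event that $G$ contains no member of $\mathcal T$. It is certain in (I) and has probability $1-O(1/N)$ in (II).

Constants $C$ may change from line to line. They depend only on the moment order $q$ below and, in (II), on the fixed parameters. We always assume that $N$ exceeds a sufficiently large such power of $\Lambda$. Setting (I) uses only $q\in\{2,4\}$, so its constants are absolute.

Put $u_j=(1+\varepsilon)^{j/3}/\zeta_0$ for $j=0,1,2$. Then $u_2\ge1/\Lambda$. Since $(1+\varepsilon)^{-1/3}\le1-\varepsilon/5$, for every admissible $\Gamma$ we have
$$\max\{u_0/u_1,\ u_1/u_2,\ u_2,\ u_2^2\mu_1,\ u_2\rho(\Gamma)\}\le1-\varepsilon/5.\tag{S.1}$$
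An unlabelled supremum is over $u\in[0,u_0]$. For a power series with coefficients $f_\ell$ in a normed space, summing a geometric series gives
$$\sup\Big\|\sum_\ell u^\ell f_\ell\Big\|^q\le(5/\varepsilon)^q\sum_\ell u_1^{q\ell}\|f_\ell\|^q.\tag{S.2}$$

### S.3 CENTERING AND AN APPROXIMATE INVERSE

Weighted Ihara–Bass identities appear in Watanabe & Fukumizu (2009). Their use with centered weights, together with continuity in the parameter, appears in Fan & Montanari (2017) and Benaych-Georges et al. (2020). We add small loops so that the comparison with $H_\zeta$ becomes an exact inequality.

Let $E_{xy}$ denote the matrix units. For $e=xy$ with $x\ne y$, and $|t|<1$, put
$$h_e(t)=\frac{t^2(E_{xx}+E_{yy})-t(E_{xy}+E_{yx})}{1-t^2}.$$
With $u=1/\zeta$,
$$M_u(G):=I+\sum_{e\in G}h_e(u)=\frac{H_\zeta(G)}{\zeta^2-1}.$$

The *host* is the complete graph on $[N]$, whose edges we call *ordinary*, together with one loop at each vertex. Put $X_e=A_e-P_e$ on ordinary edges and $X_e=\theta:=d^2/N$ on loops. Define
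$$\mathcal M_u=I+\sum_{e\text{ ordinary}}h_e(uX_e)-\frac{2u\theta}{1+u\theta}I,\qquad P^{(u)}_{xy}=\frac{uP_{xy}}{1-u^2P_{xy}^2}.$$
The matrix $P^{(u)}$ is constant on blocks, so its rank is at most $K$.

**Lemma S2.** *For $0\le u\le u_0$ we have $\mathcal M_u\preceq M_u(G)+P^{(u)}$. If all degrees of $G$ are at most $6\Lambda$, then also $\|\mathcal M_u-M_u(G)-uP\|\le\Lambda^C/N$ and $\|M_u(G)\|\le\Lambda^C$.*

*Proof.* On the coordinates $x,y$, the matrix $h_e(t)$ has eigenvectors $(1,1)$ and $(1,-1)$, with eigenvalues $-t/(1+t)$ and $t/(1-t)$. Both are convex in $t$ and vanish at 0. Therefore $h_e(u-uP_e)-h_e(-uP_e)\preceq h_e(u)$, which gives
$$h_e(uX_e)\preceq A_eh_e(u)+h_e(-uP_e).$$
The sum $\sum_eh_e(-uP_e)$ agrees with $P^{(u)}$ off the diagonal. Its diagonal entries are at most $\frac43u^2\theta\le2u\theta/(1+u\theta)$, while those of $P^{(u)}$ are nonnegative. This proves the first claim.

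For the others, bound absolute row sums. In $\mathcal M_u-M_u(G)-uP$, an edge of $G$ contributes $O(\varepsilon^{-2}d/N)$ and a non-edge contributes $O(d^2/N^2)$. The loop and $P_{xx}$ contribute $O(d^2/N)$. In $M_u(G)$, an edge contributes $O(1/\varepsilon)$. ∎

Give every host edge $e$, including each loop, two distinct orientations $e,\bar e$. From now on a *walk* is non-backtracking, meaning that a step $e$ is never followed by $\bar e$. Write $|w|$ for the number of steps of $w$, and $X(w)$ for the product of $X_e$ over them. The *trace* of $w$ is the subgraph it traverses, and its *tail* is obtained by deleting the first step. A trace is called admissible if it becomes admissible when each loop is replaced by a triangle with two new vertices. This replacement preserves the excess.

Let $L=\lceil5(r+2)\varepsilon^{-1}\log N\rceil\le\Lambda^C$. Let $\mathcal W$ be the set of walks of length at most $L$ with admissible trace, including those of length zero. It is closed under reversal and under taking tails. Let $\mathcal W^+$ be the set of walks of positive length whose tail is in $\mathcal W$, and put $\partial\mathcal W=\mathcal W^+\setminus\mathcal W$. Define the symmetric matrix
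$$R_{xy}=R_{xy}(u)=\sum_{w\in\mathcal W,\ w:x\to y}u^{|w|}X(w).$$

**Lemma S3.** *We have $\mathcal M_uR=I+\mathcal E$, where*
$$\mathcal E=\sum_{w\in\partial\mathcal W}\sum_{j\ge0}(-1)^{j+1}u^{|w|+j}X_{e(w)}^j\,X(w)\,E_{x_j(w),\,y(w)}.\tag{S.3}$$
*Here $e(w)$ is the first step of $w$ and $y(w)$ is its last vertex. The vertex $x_j(w)$ is its first vertex for even $j$ and its second vertex for odd $j$.*

*Proof.* Let $\delta_y$ be the $y$th coordinate row vector and $R_x$ the $x$th row of $R$. For an oriented edge $e$ from $x$ to $x'$, put $t_e=uX_e$. Let $f_e$ and $g_e$ be the sums of $u^{|w|}X(w)\delta_{y(w)}$ over walks with first step $e$ in $\mathcal W$ and in $\partial\mathcal W$, respectively. Then
$$R_x=\delta_x+\sum_{e\text{ from }x}f_e,\qquad f_e+g_e=t_e(R_{x'}-f_{\bar e}).$$
The second identity for $e$ and for $\bar e$ gives
$$(1-t_e^2)f_e=t_eR_{x'}-t_e^2R_x+t_eg_{\bar e}-g_e.$$
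Substituting into the first,
$$R_x+\sum_{e\text{ from }x}\frac{t_e^2R_x-t_eR_{x'}}{1-t_e^2}=\delta_x+\sum_{e\text{ from }x}\frac{t_eg_{\bar e}-g_e}{1-t_e^2}.$$
The two orientations of the loop contribute $-\frac{2u\theta}{1+u\theta}R_x$ on the left, so the left side is row $x$ of $\mathcal M_uR$. Expanding $(1-t_e^2)^{-1}$ on the right gives (S.3). ∎

### S.4 COUNTING TUPLES OF WALKS

Low moments of centered walk sums are a standard tool for block models (Mossel et al., 2018; Hopkins & Steurer, 2017). We need a version that keeps the full factor $1/N$ for each unit of excess.

Let $\mathbf w=(w_1,\dots,w_q)\in(\mathcal W^+)^q$, and let $U$ be the union of the traces. A vertex of $U$ is a *junction* if it is the first, second or last vertex of some $w_i$, or if it has degree at least 3. Loops count twice toward degrees. All other vertices have degree 2 and carry no loop.

The edges of $U$ split into *links*, which are paths or cycles from a junction to a junction with no junction inside. Each $w_i$ is a concatenation of whole links, the first of which is a single edge. Call $\mathbf w$ *paired* if every link with more than $b$ edges is traversed at least twice in total.

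For an ordinary edge of $U$, put $\sigma_e=2P_e$ if it is traversed once in total, and $\sigma_e=P_e$ otherwise. For a loop put $\sigma_e=\theta/u_2^2\le\Lambda^4/N$. Let $\ell(w)$ be the length of $w$ with each loop step counted three times, and set
$$\omega(\mathbf w)=u_2^{\sum_i\ell(w_i)}\prod_{e\in U}\sigma_e.$$
An ordinary edge traversed $j$ times has $\mathbb E|X_e|^j\le\sigma_e$, and a loop has $\theta^j=u_2^{2j}\sigma_e^j$. Hence
$$u_2^{\sum_i|w_i|}\,\mathbb E\prod_i|X(w_i)|\le\omega(\mathbf w).\tag{S.4}$$
If an edge $e$ is traversed $j\ge2$ times, then moreover
$$u_2^{\sum_i|w_i|}\,\mathbb E\Big[\mathbf 1\{e\notin G\}\prod_i|X(w_i)|\Big]\le\frac{\Lambda^4}N\,\omega(\mathbf w).\tag{S.5}$$
For an ordinary edge this holds because $\mathbb E[|X_e|^j;A_e=0]\le P_e^2$. For a loop, which is never an edge of $G$, it holds because $\sigma_e^j\le\sigma_e^2$.

**Lemma S4.** *For every integer $s$,*
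$$\sum_{\mathbf w\text{ paired},\ \operatorname{ex}(U)\ge s}\omega(\mathbf w)\le\Lambda^{C(|s|+1)}N^{-s}.$$

*Proof.* Fix $\operatorname{ex}(U)=t$. If there are $n$ junctions and $m$ links, then $m-n=t$. At most $3q$ junctions have degree below 3, so $2m\ge3(n-3q)$. Thus $m\le3t+9q$. Also $n\le2m\le2q(L+1)\le\Lambda^C$.

A tuple is specified by four pieces of data:

1. a multigraph with $n$ vertices and $m$ edges;
2. the link lengths $\ell_1,\dots,\ell_m$;
3. $q$ walks in the subdivided multigraph;
4. an embedding of the subdivided multigraph in the host.

There are at most $n^{2m}\le\Lambda^{Cm}$ choices for the first. We sum over the others in reverse order.

*Embeddings.* We have $(P^\ell)_{xy}\le\mu_1^\ell d^2/N$ for all $\ell\ge1$. This is clear for $\ell=1$. For $\ell\ge2$, use $\|P^{\ell-2}\|\le\mu_1^\ell$ and the fact that the rows of $P$ have norm at most $d/\sqrt N$. Since the tuple is paired, at most $bm$ edges are traversed once. Dropping injectivity, the sum of $\prod_e\sigma_e$ over embeddings is at most
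$$N^n\,2^{bm}(\Lambda^4/N)^m\prod_f\mu_1^{\ell_f}\le\Lambda^{Cm}N^{-t}\prod_f\mu_1^{\ell_f}.\tag{S.6}$$

*Walks.* Shorten each link longer than $b$ to length $b$, and replace each loop by a triangle. Since $b\ge3$, the result is a simple graph with at most $bm$ edges. Let $\tilde w_i$ be the image of $w_i$; it determines $w_i$. Each shortened link is traversed at least twice, so
$$u_2^{\sum_i\ell(w_i)}\le u_2^{\sum_i|\tilde w_i|}\prod_fu_2^{2(\ell_f-b)_+}\le\Lambda^{2bm}\,u_2^{\sum_i|\tilde w_i|}\prod_fu_2^{2\ell_f}.\tag{S.7}$$

The image of the tail of $w_i$ still has admissible trace. Indeed, its excess is unchanged. A leafless subgraph using an edge of a shortened link must use all $b$ of them, so it is not in $\mathcal T$.

Now let $\Gamma$ be admissible with $p$ oriented edges, $2\le p\le2bm$. By (S.1), $|\det(I-u_2\mathcal B)|\ge(\varepsilon/5)^p$. Also $\|I-u_2\mathcal B\|\le1+p$. Comparing singular values gives $\|(I-u_2\mathcal B)^{-1}\|\le(1+p)^{p-1}(5/\varepsilon)^p$. Therefore
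$$\sum_{w\text{ in }\Gamma,\ |w|\ge1}u_2^{|w|}=u_2\mathbf 1^T(I-u_2\mathcal B)^{-1}\mathbf 1\le\big(5(1+p)/\varepsilon\big)^p\le\Lambda^{Cm}.$$
For each $i$ there are at most $2m$ choices of the oriented first link, and at most $2^m$ choices of the set of links in the tail. So the sum of (S.7) over walks is at most $\Lambda^{Cm}\prod_fu_2^{2\ell_f}$.

*Lengths.* Multiply by (S.6) and use $\sum_\ell(u_2^2\mu_1)^\ell\le5/\varepsilon$ for each link. Summing over $m\le3t+9q$, the tuples with excess $t$ contribute at most $\Lambda^{C(|t|+1)}N^{-t}$. Since $N\ge2\Lambda^C$, the sum over $t\ge s$ is at most twice its first term. ∎

### S.5 MOMENT BOUNDS

**Proposition S5.** $\ \mathbb E\big[\mathbf 1_\Omega\sup\|\mathcal E\|_F^2\big]\le(\Lambda^C/N)^{r+1}$.

*Proof.* Split $\partial\mathcal W$, and with it the sum (S.3), into three classes:

1. walks of length $L+1$;
2. other walks whose trace has excess greater than $r$;
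3. the remaining walks.

Class 3 occurs only in setting (II). By Lemma S1(a), a walk in it has a trace of excess $r$, whose core $T(w)$ becomes a member of $\mathcal T$ when loops are replaced by triangles. Put $\chi_w=\mathbf 1\{T(w)\not\subseteq G\}$ in class 3, and $\chi_w=1$ in the other classes. On $\Omega$ every $\chi_w$ equals 1. So we may insert these factors in (S.3) and then drop $\mathbf 1_\Omega$.

By (S.2), the contribution of each class is at most
$$\Lambda^C\sum_{w,w'}\ \sum_{j,j'\ge0}u_1^{|w|+|w'|+j+j'}\Big|\mathbb E\big[\chi_w\chi_{w'}X_{e(w)}^jX_{e(w')}^{j'}X(w)X(w')\big]\Big|.$$
Here $w,w'$ lie in that class and have the same last vertex. In particular $U$ is connected.

Suppose a link with more than $b$ edges is traversed only once. It is not a first link. It shares no edge with $T(w)$ or $T(w')$, since these are leafless and have fewer than $b$ edges. Any one of its edges therefore gives an independent centered factor, and the expectation vanishes.

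So only paired tuples remain. Using $|X_e|\le1$ and summing over $j,j'$, it suffices to bound
$$\sum_{(w,w')\text{ paired}}u_1^{|w|+|w'|}\,\mathbb E\big[\chi_w|X(w)X(w')|\big].$$

In class 1, changing $u_1$ to $u_2$ extracts a factor at most $(u_1/u_2)^{2L}\le N^{-2(r+2)}$. What is left is at most $\Lambda^CN$, by (S.4) and Lemma S4 with $s=-1$.

In class 2 we have $\operatorname{ex}(U)\ge r+1$, so (S.4) and Lemma S4 give $\Lambda^{C(r+2)}N^{-r-1}$. The same bound covers the pairs in class 3 with $\operatorname{ex}(U)\ge r+1$.

The other pairs in class 3 have $\operatorname{ex}(U)=r$. By Lemma S1(a), both $T(w)$ and $T(w')$ then equal the core of $U$. So each edge of $T(w)$ is traversed at least twice. Use $\chi_w\le\sum_{e\in T(w)}\mathbf 1\{e\notin G\}$, then (S.5), then Lemma S4 with $s=r$. This gives $b\Lambda^4N^{-1}\cdot\Lambda^{C(r+1)}N^{-r}$, as required. ∎

Let $\Phi$ be an $N\times K$ matrix whose columns form an orthonormal basis of the range of $Z$, with $P=\Phi\operatorname{diag}(\mu)\Phi^T$. Its rows are constant on communities and have norm at most $N_{\min}^{-1/2}\le\sqrt{\Lambda/N}$.

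**Proposition S6.** *For even $q$, columns $\phi,\psi$ of $\Phi$, and vertices $x,y$,*
$$\mathbb E\sup|\phi^T(R-I)\psi|^q\le\frac{\Lambda^C}{N^{q/2}},\qquad\mathbb E\sup|((R-I)\phi)_x|^q\le\frac{\Lambda^C}{N^{q/2}},\qquad\mathbb E\sup|(R-I)_{xy}|^2\le\frac{\Lambda^C}N.$$

*Proof.* Apply (S.2) and expand into tuples of walks of positive length in $\mathcal W$. A tuple has zero expectation unless every ordinary edge of $U$ is traversed at least twice. Such tuples are paired, so (S.4) and Lemma S4 apply.

For the first bound, a component of $U$ that is a tree must contain at least two of the walks, because a walk in a tree repeats no edge. Hence $\operatorname{ex}(U)\ge-q/2$. The entries of $\phi$ and $\psi$ contribute at most $(\Lambda/N)^q$, and the bound follows.

For the second, sum over $x$. Now $U$ is connected, so $\operatorname{ex}(U)\ge-1$, and the sum is at most $\Lambda^CN(\Lambda/N)^{q/2}$. Vertices of one community contribute equally, and each community has at least $N/\Lambda$ vertices.

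For the third, the sum over $x\ne y$ is at most $\Lambda^CN$. The sum over $x=y$ is at most $\Lambda^C$, because a closed walk forces $\operatorname{ex}(U)\ge0$. The same symmetry divides these sums by at least $N_{\min}(N_{\min}-1)$ and $N_{\min}$, respectively. ∎

### S.6 NEGATIVE DIRECTIONS

**Lemma S7.** *Fix $S\subseteq[N]$, possibly empty, with $|S|\le5\Lambda$. Let $I_S$ consist of the columns of $I$ indexed by $S$. Put $V=[\Phi,I_S]$ and $F=RV$. With probability at least $1-\Lambda^{-2}$, the graph $G$ has no edge inside $S$, and for all $u\le u_0$,*
$$\|V^TF-I\|+\big\|F^TM_u(G)F-\operatorname{diag}\big(I_K-u\operatorname{diag}(\mu),\,I_{|S|}\big)\big\|\le\Lambda^CN^{-1/2},\tag{S.8}$$
$$\|F\|+\|M_u(G)\|+N\sum_x\|(R\Phi)_x\|^4\le\Lambda^C.\tag{S.9}$$

*Proof.* There is an edge inside $S$ with probability at most $|S|^2d/N$. By Chernoff's inequality, some degree exceeds $6\Lambda$ with probability at most $N2^{-6\Lambda}\le N^{-3}$. Discard these events and $\Omega^c$.

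Propositions S5 and S6 and Markov's inequality show that, with the stated probability, (S.9) holds and both $\|V^TF-I\|$ and $\|\mathcal E\|$ are at most $\Lambda^CN^{-1/2}$. Here we also use that the entries of $V^TV-I$ are at most $\sqrt{\Lambda/N}$ in absolute value. By Lemmas S2 and S3,
$$F^TM_u(G)F=F^TV+F^T\mathcal EV-u(\Phi^TF)^T\operatorname{diag}(\mu)(\Phi^TF)+O(\Lambda^C/N).$$
Since $\Phi^TF=[I_K,0]+O(\Lambda^CN^{-1/2})$, this proves (S.8). ∎

**Proposition S8.** $\ \mathbb P(\hat K_\zeta<k\text{ for some }\zeta\in J)\le\exp(-N/\Lambda^C)$.

*Proof.* Assume $k\ge1$. Let $\mathcal F$ be the set of $N\times k$ matrices whose rows have squared norm at most $\Lambda^{C_1}/N$, where $C_1$ is chosen below. Put
$$\Psi(G)=\sup_{1/u\in J}\ \min_{F'\in\mathcal F}\lambda_{\max}\big(F'^TM_u(G)F'\big).$$
If $\Psi<0$, then $\hat K_\zeta\ge k$ throughout $J$.

Work on the event of Lemma S7 with $S=\emptyset$, and let $F_k$ consist of the first $k$ columns of $F$. For $1/u\in J$ we have $u\mu_k\ge1+\varepsilon$, so (S.8) gives $F_k^TM_u(G)F_k\preceq-\frac34\varepsilon I$.

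Obtain $F'\in\mathcal F$ by setting to zero the rows of $F_k$ that are too large. By (S.9), $\|F_k-F'\|_F^2\le\Lambda^{C-C_1}$. For a large constant $C_1$, (S.9) then shows that the quadratic form changes by at most $\varepsilon/4$. Thus $\mathbb P(\Psi\le-\varepsilon/2)\ge3/4$.

Since $\|h_e(u)\|\le5/\varepsilon$, changing one edge changes $\Psi$ by at most $a=10\Lambda^{C_1}/(\varepsilon N)$. So the edge exposure martingale of $\Psi$ has increments bounded by $a$. Its conditional variances sum to at most
$$v=a^2\sum_eP_e\le\Lambda^C/N.$$
Chebyshev's inequality gives $\mathbb E\Psi\le-\varepsilon/2+2\sqrt v\le-\varepsilon/4$. Freedman's (1975) inequality states that $\mathbb P(\Psi-\mathbb E\Psi\ge t)\le\exp[-t^2/(2v+2at/3)]$. Take $t=\varepsilon/4$. ∎

**Proposition S9.** *Let $T$ be a graph on a set $S\subseteq[N]$ with $|S|\le5\Lambda$ and $\mathbb P(T\subseteq G)>0$. Suppose $\lambda_{\min}(M_u(T))\le-1/(2\Lambda)$ whenever $1/u\in J$. Then*
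$$\mathbb P(\hat K_\zeta>k\text{ for all }\zeta\in J\mid T\subseteq G)\ge1-\Lambda^{-2}.$$

*Proof.* The conditional law of $G$ is the unconditional law of $G\cup T$. On the event of Lemma S7,
$$M_u(G\cup T)=M_u(G)+I_S(M_u(T)-I)I_S^T.$$
Since $\|M_u(T)\|\le\Lambda^C$, (S.8) gives
$$F^TM_u(G\cup T)F=\operatorname{diag}\big(I_K-u\operatorname{diag}(\mu),\,M_u(T)\big)+O(\Lambda^CN^{-1/2}).$$
The block diagonal matrix has at least $k+1$ eigenvalues that are at most $-1/(2\Lambda)$. So the left side has at least $k+1$ negative eigenvalues, and therefore so does $M_u(G\cup T)$. ∎

### S.7 PROOF OF THEOREM 3.1

Use setting (I).

(a) By Proposition S5 and Markov's inequality, $\sup\|\mathcal E\|<1$ except with probability $(\Lambda^C/N)^{r+1}$. On this event, Lemma S3 shows that $\mathcal M_u$ is invertible for every $u\in[0,u_0]$. It is symmetric, continuous in $u$, and equal to $I$ at $u=0$. So it is positive definite throughout.

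By Lemma S2, the form $M_u(G)$ is positive definite on $\ker P^{(u)}$, which has codimension at most $K$. Hence $\hat K_\zeta\le K$ for all $\zeta\ge\zeta_0$.

(b) This is Proposition S8.

(c) Let $T$ be the clique on $m=\lfloor\zeta_1\rfloor+4\le5\Lambda$ fixed vertices of the first community. For $\zeta\in J$, the constant vector is an eigenvector of $M_{1/\zeta}(T)$ with eigenvalue
$$\frac{\zeta+2-m}{\zeta+1}\le-\frac1{2\Lambda}.$$
Also $\mathbb P(T\subseteq G)=B_{11}^{\binom m2}\ge N^{-(\zeta_1+4)^2/2}$. Apply Proposition S9. ∎

### S.8 PROOF OF THEOREM 3.3

Use setting (II), so that $r=\gamma(\zeta_*)\ge1$, $\Lambda\to\infty$ and $\Lambda=N^{o(1)}$.

*Step 1: the probability of a tangle.* Let $Y$ count the subgraphs of $G$ isomorphic to a member of $\mathcal T$. Counting embeddings gives $\mathbb EY=(c(\zeta_*)+o(1))N^{-r}$.

The union of two distinct copies has excess at least $r+1$. If they are disjoint, the excess is $2r$, and otherwise Lemma S1(a) applies. Hence $\mathbb EY(Y-1)=O(N^{-r-1})$, and by Bonferroni's inequalities
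$$\mathbb P(\Omega^c)=(c(\zeta_*)+o(1))N^{-r}.$$

*Step 2: a tangle causes an overestimate.* By Lemma S1(c), continuity in $\zeta$ and finiteness of $\mathcal T$, Proposition S9 applies to every possible copy once $N$ is large. Sum over copies. The probability that $\Omega^c$ holds and $\hat K_\zeta\le k$ for some $\zeta\in J$ is at most $\Lambda^{-2}\mathbb EY=o(N^{-r})$.

*Step 3: without a tangle the count is correct.* Apply Markov's inequality to Proposition S5, and to Proposition S6 with $q=8(r+2)$. On $\Omega$, outside an event of probability $o(N^{-r})$, we obtain
$$\|\mathcal E\|\le N^{-1/4},\qquad|\phi^T(R-I)\psi|\le N^{-3/8},\qquad|((R-I)\phi)_x|\le N^{-3/8}$$
for all $u\le u_0$, all vertices $x$ and all columns $\phi,\psi$ of $\Phi$. In particular $\|R\Phi\|=O(N^{1/8})$.

As in §S.7, $\mathcal M_u\succ0$. Since $\mathcal M_u^{-1}=R(I+\mathcal E)^{-1}$ and $R$ is symmetric,
$$\Phi^T\mathcal M_u^{-1}\Phi=\Phi^TR\Phi-(R\Phi)^T(I+\mathcal E)^{-1}\mathcal E\Phi=I+O(N^{-1/8}).$$
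Write $P^{(u)}=\Phi Q_u\Phi^T$. Then $Q_u\to\operatorname{diag}(\mu^\infty)/\zeta_*$ uniformly for $1/u\in J$.

By Sylvester's law of inertia, the number of negative eigenvalues of $\mathcal M_u-P^{(u)}$ equals the number of eigenvalues of $\mathcal M_u^{-1/2}P^{(u)}\mathcal M_u^{-1/2}$ above 1. The nonzero eigenvalues of the latter are those of
$$Q_u\Phi^T\mathcal M_u^{-1}\Phi=\operatorname{diag}(\mu^\infty)/\zeta_*+o(1).$$
For large $N$, exactly $k$ of them exceed 1. By Lemma S2, $M_u(G)\succeq\mathcal M_u-P^{(u)}$, so $\hat K_\zeta\le k$ throughout $J$. Proposition S8 gives $\hat K_\zeta\ge k$ throughout $J$, except with probability $o(N^{-r})$.

By Steps 2 and 3, both events in the theorem differ from $\Omega^c$ by probability $o(N^{-r})$. Step 1 completes the proof. ∎
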